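# How Much Faster? Matching Every Schedule's Age of Information at Every Instant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates over a rate-limited link. The size of an update is known on arrival, and an interrupted transmission loses its progress. Switching to a new arrival can make the destination staler now, while skipping it can make the destination staler later. We ask how much faster the link must be for one online policy to be as fresh as *every* schedule of the original link, at *every* instant, on *every* arrival sequence. Working in continuous time, we show that for unrestricted sizes and an unlimited buffer the answer is exactly four. We also determine the exact speed-up for each buffer size and each finite set or compact interval of update sizes. Without a buffer no speed-up suffices, but for unrestricted sizes a link that is $\sigma$ times faster can keep the age of information (AoI) within a factor $\gamma$ at every instant if and only if $1/\sigma+1/\gamma\le1$. With $k$ parallel links, unrestricted sizes and an unlimited buffer, the exact speed-up is $(k+1)^{1+1/k}/k$. Finally, with no speed-up, a policy with one buffer cell keeps the mean and every quantile of the AoI within a factor 3 of any offline schedule. The best earlier guarantee we know for arbitrary inputs is a factor 4 for the mean alone.

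## I. Introduction

A remote monitor can act only on the last status report it has received. The Age of Information (AoI), which is the time elapsed since that report was generated, measures how stale its view is [1], [2]. On a link of limited capacity, fresher reports often appear before the current one has been sent, and the source has to choose between them.

Wang, Feng and Yang [3] studied this choice for a bufferless link with Bernoulli arrivals whose sizes are revealed on arrival. They showed that threshold rules for *skipping* or *switching* minimize the average AoI. For random service times, dropping and preemption rules have been analyzed in [4]–[6], and [7] optimizes tail measures of the stationary AoI as well as its mean. In these works the best rule depends on the traffic statistics and on the objective.

Fewer results hold for arbitrary traffic. Bedewy, Sun and Shroff [8] proved that preemptive last-generated-first-served scheduling minimizes the entire age process in stochastic order, for arbitrary arrivals but i.i.d. exponential service times. For arbitrary arrivals and arbitrary known sizes, Saurav and Vaze [9] gave a buffered policy, SRPT$^+$, whose average AoI is at most 4 times the offline optimum.

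In the model of [3], no schedule is best at all times. If a new update would finish after the one in transmission, then switching postpones the next delivery and skipping gives up a fresher time stamp. In this paper, we ask how much link capacity it takes to remove this conflict. We give an online policy a link that is $\sigma$ times faster and compare it, at each instant separately, with the best schedule of the slow link for that instant. A policy that never loses this comparison is at least as good for every nondecreasing age penalty and every traffic model. We obtain the following results.

1) *No buffer.* For every set of sizes, we determine the factors $\gamma$ by which the AoI ratio can be bounded at every instant. The value $\gamma=1$ is never attainable. For unrestricted sizes the condition is $1/\sigma+1/\gamma\le1$, and an optimal rule keeps whichever update the slow link would finish first.

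2) *A buffer of size $B$.* For every finite set or compact interval of sizes, we determine the speed-ups that give $\gamma=1$. Uniform sizes need $\sigma=2$ and one cell. Unrestricted sizes need $\sigma=4$ and an unlimited buffer. For unrestricted sizes and $\sigma\ge4$, we also find the exact exponential rate at which the best $\gamma$ approaches 1 as $B$ grows.

3) *Parallel links, and no speed-up.* With $k$ links, unrestricted sizes and an unlimited buffer, the threshold 4 becomes $(k+1)^{1+1/k}/k$. On a single link with no speed-up, one buffer cell improves the factor 4 of [9] to 3 and extends it from the mean to all quantiles.

Comparing a fast online algorithm with a slow offline one goes back to Kalyanasundaram and Pruhs [10], and exact emulation by speed-up is familiar from packet switching [11]. Our benchmark is the infinite-server age, a standard lower bound [12].

The constants $4$ and $(k+1)^{1+1/k}/k$ are the optimal acceleration ratios of contract scheduling [13]–[15]. That problem corresponds to a single burst of updates of increasing size, so the necessity of these two constants is essentially known. Likewise, the recurrence in Theorem 3 comes from bounded search on a line [16], [17]. What is new here is that the constants can be attained online on arbitrary streams, together with the exact role of the buffer and of the size set.

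Section II formulates the problem. Sections III and IV treat sources without and with a buffer, and Section V gives the two extensions. Section VI contains numerical examples, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

Time is continuous. An *input* is a sequence of updates $(a_i,b_i)$ with arrival times $0<a_1<a_2<\cdots$, only finitely many of which lie in any bounded interval. The time stamp of update $i$ is $a_i$. Its *size* $b_i$ is its transmission time on our link. The size belongs to a known nonempty set $\mathcal S\subseteq(0,\infty)$ and is revealed at time $a_i$.

The link carries one update at a time, and an interrupted transmission loses all its progress. The source can store $B\in\{0,1,\ldots,\infty\}$ updates besides the one in transmission. An update that is neither in transmission nor stored is lost. If a completion and an arrival coincide, the completion is handled first. The case $B=0$ is the skip-or-switch link of [3].

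Let $U(t)$ be the largest time stamp delivered by time $t$, with $U(t)=0$ before the first delivery. The AoI is $\Delta(t)=t-U(t)$. Update $i$ is *answered* at the first time when $U(t)\ge a_i$, that is, when it or a newer update is delivered.

For $\sigma\ge1$, consider a link that is $\sigma$ times slower than ours, and define
$$U_\sigma(t)=\max\big(\{0\}\cup\{a_i:\ a_i+\sigma b_i\le t\}\big),\qquad \Delta_\sigma(t)=t-U_\sigma(t).$$
No schedule of the slow link has AoI below $\Delta_\sigma(t)$. This remains true if the schedule knows the future, has a buffer, resumes interrupted transmissions, or uses many slow links with each update on one link at a time. For each fixed $t$, the bound is attained by sending only the maximizing update. Thus $\Delta_\sigma$ is the pointwise minimum of the AoI over all schedules of the slow link.

**Definition 1 (Fresh and Dominant Policies).** Let $\sigma,\gamma\ge1$. An online policy is *$(\sigma,\gamma)$-fresh* on $\mathcal S$ if $\Delta(t)\le\gamma\Delta_\sigma(t)$ for all $t\ge0$ and all inputs with sizes in $\mathcal S$. It is *$\sigma$-dominant* if it is $(\sigma,1)$-fresh.

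Our problem is to decide when such policies exist. Throughout, we write
$$\eta:=(\gamma-1)\sigma .$$

**Lemma 1.** On a given input, $\Delta(t)\le\gamma\Delta_\sigma(t)$ holds for all $t$ if and only if
$$U(a_i+\sigma b_i)\ \ge\ a_i-\eta b_i\qquad\text{for every } i. \tag{1}$$
In particular, a policy is $\sigma$-dominant if and only if it answers every update $i$ within time $\sigma b_i$ of its arrival.

**Proof:** At $t=a_i+\sigma b_i$ we have $\Delta_\sigma(t)\le\sigma b_i$. The AoI bound then gives $U(t)\ge t-\gamma\sigma b_i$, which is (1).

Conversely, assume (1) and fix $t$. If $U_\sigma(t)=0$, then $\Delta(t)\le t=\Delta_\sigma(t)$. Otherwise $U_\sigma(t)=a_i$ for some $i$ with $\sigma b_i\le t-a_i=\Delta_\sigma(t)$. Since $U$ is nondecreasing, $\Delta(t)\le t-a_i+\eta b_i\le\gamma\Delta_\sigma(t)$. ∎

**Remark:** Each impossibility proof below uses only finitely many inputs. It therefore also excludes randomized policies that meet the requirement almost surely on each input. Our single-link policies act only at arrivals and completions, so their guarantees hold on every sample path of the slotted model of [3]. We claim exactness of the thresholds only in continuous time.

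## III. Source without a Buffer

Suppose an update of size $b'$ arrives more than $\eta b'$ after its predecessor. By (1), a bufferless source must switch to it, because it may be the last update. A succession of such forced switches delays the next delivery. The following definition measures this delay.

**Definition 2 (Chain).** A *chain* is a finite sequence $b_0,\ldots,b_n$ in $\mathcal S$, $n\ge0$, with $\eta b_{j+1}<b_j$ for all $j<n$. Let $W(b)$ be the supremum of $b_0+\cdots+b_n$ over all chains with $b_0=b$.

**Theorem 1.** Let $B=0$ and let $\mathcal S$ be arbitrary. A $(\sigma,\gamma)$-fresh policy exists if and only if
$$W(b)\le\sigma b\qquad\text{for all } b\in\mathcal S. \tag{2}$$
Under (2), the following policy is $(\sigma,\gamma)$-fresh. Give update $i$ the key $K_i=a_i+W(b_i)$. Transmit a new arrival if the link is idle or if its key is at most that of the update in transmission. Otherwise skip it.

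The proof is given in Appendix A. The two extreme size sets have explicit solutions.

**Corollary 1.** Let $B=0$.

(a) No policy is $\sigma$-dominant, for any $\sigma$ and any $\mathcal S$.

(b) If $\mathcal S=\{d\}$, the smallest attainable $\gamma$ is $1+1/\sigma$. The Always Skip policy of [3] attains it.

(c) If $\mathcal S=(0,\infty)$, a $(\sigma,\gamma)$-fresh policy exists if and only if
$$\frac1\sigma+\frac1\gamma\le1 .$$
When equality holds, the key is $K_i=a_i+\sigma b_i$.

**Proof:** If $\eta<1$, every constant sequence is a chain, so $W=\infty$. This proves (a). If $\mathcal S=\{d\}$ and $\eta\ge1$, then $W(d)=d$ and the keys increase with time, which proves (b).

For $\mathcal S=(0,\infty)$, we have $W(b)=b\eta/(\eta-1)$ if $\eta>1$, and $W(b)=\infty$ otherwise. Hence (2) is equivalent to $\eta(\sigma-1)\ge\sigma$, that is, to $(\gamma-1)(\sigma-1)\ge1$. At equality, $W(b)=\sigma b$. ∎

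For example, doubling the capacity lets a bufferless source stay within a factor 2 of every slow schedule at all times. The rule that does so uses neither the arrival statistics nor the current AoI.

## IV. Source with a Buffer

### A. Structure of Dominant Policies

Suppose the current transmission has almost $y$ time units left, and updates of all sizes from $y$ upward arrive in quick succession and in increasing order. A source that finishes its transmission must then answer all of them using at most $B$ stored updates. The next definition describes a plan for this situation.

**Definition 3 (Ladder).** A *$\sigma$-ladder* for $y\in\mathcal S$ is a finite or infinite sequence of reals $y\le C_1<C_2<\cdots$, called rungs, with the following property. Every $b\in\mathcal S$ with $b\ge y$ satisfies $b\le C_j$ for some $j$, and for the least such $j$,
$$y+C_1+\cdots+C_j\le\sigma b. \tag{3}$$

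Given a ladder $L(y)$ for each $y\in\mathcal S$, Algorithm 1 organizes the buffer as a list of cells with capacities $C_1<C_2<\cdots$, numbered from the front of the current list. Each cell is empty or holds one update whose size is at most its capacity. The list starts empty, and the first cell of a nonempty list is always occupied. We write $l$ for the remaining time of the current transmission.

> **Algorithm 1: Ladder Policy**
>
> When an update of size $b$ arrives, apply the first rule that fits.
>
> 1. If the link is idle or $b\le l$, transmit the new update. Discard the list and its contents.
> 2. If the list is empty, or the first rung of $L(b)$ is smaller than $C_1$, discard the list and its contents. Create a new list whose capacities are the rungs of $L(b)$, and put the update in its first cell.
> 3. Otherwise, find the least $j$ with $C_j\ge b$. Empty cell $j$ and all later cells, and put the update in cell $j$.
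>
> When a transmission completes and the list is nonempty, transmit the update in the first cell. Remove that cell and every empty cell before the next occupied one. If no cell is occupied, remove them all.

**Theorem 2.**

(a) Let $\mathcal S$ be arbitrary. If every $y\in\mathcal S$ has a $\sigma$-ladder with at most $B$ rungs, then Algorithm 1 is $\sigma$-dominant with buffer size $B$.

(b) Let $\mathcal S$ be finite. If some online policy with buffer size $B$ is $\sigma$-dominant, then every $y\in\mathcal S$ has a $\sigma$-ladder with at most $B$ rungs. The rungs can be taken in $\mathcal S$, the last one being $\max\mathcal S$.

The proof is given in Appendix B. For finite $\mathcal S$, the theorem reduces a requirement on all inputs to a finite check of one situation per size, much as the critical instant does in periodic scheduling [18]. It also says when to preempt: it is enough to switch when $b\le l$. This is the case in which [3] already shows switching to be optimal, and it is the preemption rule of [9]. The remaining difficulty lies in choosing what to store.

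### B. Sizes in a Given Range

Define polynomials in $\sigma$ by
$$P_0=1,\qquad P_1=\sigma-1,\qquad P_{n+1}=\sigma(P_n-P_{n-1}). \tag{4}$$
Equivalently, $P_0+\cdots+P_n=\sigma P_{n-1}$ for $n\ge1$. Up to a factor $\sigma$, these are the polynomials of [17].

**Theorem 3.**

(a) Let $\mathcal S=[d,\kappa d]$ with $d>0$ and $1\le\kappa<\infty$. A $\sigma$-dominant policy with buffer size $B$ exists if and only if there is an integer $n$ with $1\le n\le B$ such that
$$P_1(\sigma),\ldots,P_{n-1}(\sigma)>0\qquad\text{and}\qquad P_n(\sigma)\ge\kappa. \tag{5}$$

(b) Let $\mathcal S=(0,\infty)$. A $\sigma$-dominant policy exists if and only if $B=\infty$ and $\sigma\ge4$.

The proof is given in Appendix C. With one cell, the required speed-up is $1+\kappa$. Since $P_n(4)=(n+2)2^{n-1}$, a link that is four times faster and has $B\ge1$ cells handles exactly the ranges $\kappa\le(B+2)2^{B-1}$.

**Remark:** By Lemma 1, part (b) can be stated without a second link: under any load, every update can be answered within four times its own transmission time. The factor 4 proved in [9] concerns a weighted sum of answering times, and SRPT$^+$ has no such bound for each update. To see this, take $M\ge1$ and the input $(1,1)$, $(1+\frac1{4M},1)$, $(\frac32,M)$. At time 2, SRPT$^+$ chooses the update with the largest AoI reduction per unit size, which is the third. The second update, of size 1, remains unanswered until time $2+M$.

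### C. Unrestricted Sizes and a Finite Buffer

For unrestricted sizes, a finite buffer cannot give dominance, but it comes exponentially close. Let $\gamma_B(\sigma)$ be the infimum of the $\gamma$ for which a $(\sigma,\gamma)$-fresh policy with buffer size $B$ exists on $(0,\infty)$.

**Theorem 4.** Let $\sigma\ge4$ and $q=\frac12\big(\sigma+\sqrt{\sigma^2-4\sigma}\big)$. Then
$$\gamma_B(\sigma)\le1+q^{-(B+1)}\quad(1\le B<\infty),\qquad \lim_{B\to\infty}\big(\gamma_B(\sigma)-1\big)^{1/B}=\frac1q .$$

The proof is given in Appendix D. At $\sigma=4$, six cells keep the AoI within 1% of $\Delta_4$, or below it, at every instant.

## V. Extensions

### A. Parallel Links

Suppose the source has $k$ identical links. Each transmission runs on one link and loses its progress if interrupted. Definition 1 and Lemma 1 are unchanged.

**Theorem 5.** Let $\mathcal S=(0,\infty)$ and $B=\infty$. With $k$ links, an online $\sigma$-dominant policy exists if and only if
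$$\sigma\ \ge\ \sigma_k:=\frac{(k+1)^{1+1/k}}{k}.$$
If $\sigma<\sigma_k$, there is a finite input on which even an offline schedule cannot keep $\Delta\le\Delta_\sigma$.

The proof is given in Appendix E. In this setting, knowing the future does not reduce the capacity needed.

### B. Links of Equal Capacity

A pointwise guarantee against a slower link implies a distributional guarantee against the same link. Write $|\cdot|$ for Lebesgue measure.

**Lemma 2.** Consider a $(\sigma,\gamma)$-fresh policy on any input with sizes in $\mathcal S$. Let $\Delta^\pi$ be the AoI of any schedule $\pi$ on a link of the same capacity. The schedule may be offline, have an unlimited buffer, and resume transmissions. With $\rho=\sigma\gamma$, for all $T,u>0$,
$$\big|\{t\in[0,T]:\Delta(t)>\rho u\}\big|\ \le\ \big|\{t\in[0,T]:\Delta^\pi(t)>u\}\big|. \tag{6}$$

**Proof:** Suppose $\Delta(t)>\rho u$. Then $\Delta_\sigma(t)>\sigma u$, so $v:=t-\sigma u>U_\sigma(t)\ge0$. If some update had $a_i\ge v$ and $a_i+b_i\le v+u$, then
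$$a_i+\sigma b_i\le v+\sigma(a_i-v+b_i)\le t,$$
contradicting $U_\sigma(t)<v$. Hence $\Delta^\pi(v+u)>u$. The translation $t\mapsto t-(\sigma-1)u$ therefore maps the first set in (6) into the second. ∎

By (6), every quantile of the AoI over $[0,T]$ is at most $\rho$ times the corresponding quantile under $\pi$. The same then holds for the mean, for every $L^p$ norm, and for the tail means considered in [7].

**Definition 4 (Keep-Shorter Policy).** Let $B=1$. If an update of size $b$ finds the link idle or $b\le l$, transmit it and empty the buffer. Otherwise store it, unless the buffer already holds a shorter update. When a transmission completes, transmit the stored update if there is one.

**Theorem 6.** For arbitrary arrival times and sizes, the Keep-Shorter policy is $(2,\frac32)$-fresh and satisfies (6) with $\rho=3$. The bufferless policy with keys $a_i+2b_i$ satisfies (6) with $\rho=4$.

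The proof is given in Appendix F. We do not claim that these two values of $\rho$ are optimal.

## VI. Numerical Results

The values in this section are computed directly from the theorems. They depend only on ratios of sizes.

First take $\mathcal S=\{5,8\}$, the non-uniform example of [3]. Without a buffer we need $\eta\ge1$. For $1\le\eta<8/5$, the only chain with more than one term is $(8,5)$, and for $\eta\ge8/5$ there is none. By Theorem 1, the best factor is $1+\frac{8}{5\sigma}$ for $\sigma<13/8$, and $1+\frac1\sigma$ for $\sigma\ge13/8$.

With a buffer, the size $y=8$ requires $\sigma\ge2$. For $y=5$, the ladder $(8)$ requires $\sigma\ge13/5$, and the ladder $(5,8)$ requires $\sigma\ge9/4$. By Theorem 2, the exact speed-up is $2.6$ with one cell and $2.25$ with two or more.

Table I gives the exact speed-up, rounded to two decimals, when every size in $[d,\kappa d]$ may occur.

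**Table I. Smallest speed-up for dominance on one link.**

| $\kappa$ | $B=1$ | $B=2$ | $B=3$ | $B=\infty$ |
|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 2 |
| 3 | 4 | 3 | 3 | 3 |
| 8 | 9 | 4 | 3.40 | 3.31 |
| 20 | 21 | 5.58 | 4 | 3.50 |
| unrestricted | impossible | impossible | impossible | 4 |

With two or three links, the last entry falls to $\sigma_2\approx2.60$ or $\sigma_3\approx2.12$.

## VII. Conclusions

We have measured the conflict between skipping and switching in units of link capacity, for updates whose sizes are known on arrival. For unrestricted sizes, a bufferless source faces the exact trade-off $1/\sigma+1/\gamma\le1$, while an unlimited buffer and a fourfold capacity remove the conflict. For finite sets and compact intervals of sizes, we found the exact capacity for every buffer size. Two questions remain open: the exact value of $\gamma_B(\sigma)$ for finite $B\ge1$, and the best factor in (6).

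## Appendix A: Proof of Theorem 1

*Sufficiency.* By Definition 2, $W(b)\ge b$, and
$$\eta b'<b\quad\Longrightarrow\quad W(b)\ge b+W(b'). \tag{7}$$
Fix an update $i$, and let $h$ be the update in transmission just after the decision at time $a_i$. Then $K_h\le K_i$.

Until the next delivery, the update in transmission has time stamp at least $a_h$ and key at most $K_h$. Each update would finish no later than its key, and only finitely many updates arrive before time $K_h$. Hence a time stamp of at least $a_h$ is delivered by time $K_h\le K_i\le a_i+\sigma b_i$.

By Lemma 1, it remains to show that $a_i-a_h\le\eta b_i$. This is clear if $h=i$. Otherwise $i$ was skipped, so $K_h<K_i$ and $a_i<a_h+b_h$. If $\eta b_i<a_i-a_h$, then $\eta b_i<b_h$, and (7) gives
$$K_h\ge a_h+b_h+W(b_i)>K_i,$$
a contradiction.

*Necessity.* Suppose a chain has $b_0+\cdots+b_n>\sigma b_0$. Choose $\varepsilon>0$ such that $b_j-\varepsilon>\eta b_{j+1}$ for all $j<n$, and $b_0+\cdots+b_n-n\varepsilon>\sigma b_0$. Choose $a_0>\eta b_0$, and set $a_{j+1}=a_j+b_j-\varepsilon$ and $a_{-1}=0$. Let $I_j$ be the input consisting of updates $0,\ldots,j$.

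We have $a_j-\eta b_j>a_{j-1}$. On $I_j$, condition (1) can therefore be met only by delivering update $j$ itself. A fresh policy without a buffer must start this update when it arrives. Being online, it does the same on $I_n$.

On $I_n$, each update $j<n$ is thus lost before it can finish. Nothing is delivered before time $a_n+b_n>a_0+\sigma b_0$. Since $a_0-\eta b_0>0$, this violates (1) for update 0. ∎

## Appendix B: Proof of Theorem 2

*Proof of (a).* A nonempty list is always a tail of some ladder $L(y)$, so it has at most $B$ cells. Rule 3 always finds a cell. Indeed, sizes below $y$ fit in every cell, and every other size in $\mathcal S$ fits under some rung and under all later rungs. Note also that the list is empty whenever the link is idle.

When the link is busy at time $t$, set
$$F_0=t+l,\qquad F_j=t+l+C_1+\cdots+C_j .$$
Call the link position 0 and cell $j$ position $j$. We prove two invariants.

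**(I1)** If $j\ge2$, $b\in\mathcal S$ and $C_{j-1}<b\le C_j$, then $F_j\le t+\sigma b$.

**(I2)** Every update $i$ that has arrived and is unanswered has a *representative*. This is an update with time stamp at least $a_i$ that occupies a position $j$ with $F_j\le a_i+\sigma b_i$.

Both hold initially. Between events the $F_j$ are constant, so both persist. We check each kind of event.

*Completion.* The updates represented at position 0 are answered. If the list is nonempty, the update in the first cell moves to the link. Its size is at most $C_1$, so the new $F_0$ is at most the old $F_1$. The value of $F$ at each surviving cell does not increase, and each surviving cell except the first keeps its predecessor. Both invariants persist.

*Rule 1.* The list becomes empty, so (I1) is vacuous. The new update represents itself, since $t+b\le t+\sigma b$. If the link was idle, (I2) shows that there is no other unanswered update. If it was busy, the new $F_0=t+b$ is at most every old $F_j$, so the new update represents all unanswered updates.

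*Rule 2.* Here $l<b$. Let $C_1',C_2',\ldots$ be the rungs of $L(b)$. Inequality (3) with $y=b$ gives (I1) for the new list. Applied to the size $b$ itself, it gives
$$t+l+C_1'\le t+\sigma b, \tag{8}$$
so the new update represents itself. If the old list was nonempty, then $C_1'<C_1$, so the new $F_1$ is below every old $F_j$ with $j\ge1$. The new update therefore takes over from all discarded representatives. Position 0 is unchanged.

*Rule 3.* The capacities do not change, so (I1) persists. Suppose the new update enters cell $j$. If $j\ge2$, it represents itself by (I1). If $j=1$, then $C_1$ is at most the first rung $C_1'$ of $L(b)$, because Rule 2 did not apply. Since $l<b$, inequality (8) again holds, and $F_1\le t+\sigma b$. Every discarded representative occupied a cell $j'\ge j$, and $F_j\le F_{j'}$, so the new update takes over from it.

Finally, suppose update $i$ is still unanswered after the events at a time $t\ge a_i$. By (I2), $t<F_j\le a_i+\sigma b_i$ for some $j$. Thus every update is answered by time $a_i+\sigma b_i$, and Lemma 1 applies.

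*Proof of (b).* The idea is to release a burst shortly before each transmission ends. The policy cannot abandon transmissions forever, and once it completes one it needs a ladder.

Let $\mathcal S_y=\mathcal S\cap[y,\infty)$. Call a sequence a *candidate* if it is strictly increasing, lies in $\mathcal S_y$, has at most $B$ terms, and ends at $\max\mathcal S$. Suppose no candidate is a $\sigma$-ladder for $y$. There are finitely many candidates, so we can choose $\varepsilon\in(0,y/3)$ such that each of them violates (3) by more than $3\varepsilon$ for some $b\in\mathcal S_y$.

A *burst at $g$* consists of one update of each size in $\mathcal S_y$, arriving in increasing order of size at fixed offsets inside $(g,g+\varepsilon)$. Against a given deterministic policy, build an input as follows.

- Release an update of size $y$ at time $\varepsilon/2$.
- At each grid point $g\in\{\varepsilon,2\varepsilon,\ldots\}$ with $g\le\varepsilon+\sigma y$, release a burst if nothing has been delivered yet and a transmission is in progress with remaining time in $(y-2\varepsilon,\,y-\varepsilon]$.

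Only finitely many inputs can arise in this way.

Assume the policy is $\sigma$-dominant. Its first delivery occurs at some time $f\le\varepsilon/2+\sigma y$. The delivered update has size at least $y$, so it occupies the link throughout $[f-y,f)$. Let $g$ be the grid point in $[f-y+\varepsilon,\,f-y+2\varepsilon)$. A burst is released at $g$. It ends before $f$, because $y>3\varepsilon$, and no later burst is released.

The link carries an older update while this burst arrives, so at most $B$ of the burst's updates survive until $f$. Among them, consider those whose deliveries raise $U$. In order of delivery their sizes increase, say $C_1<\cdots<C_n$, and $n\le B$. The last update of the burst must be answered, so $n\ge1$ and $C_n=\max\mathcal S$. These sizes therefore form a candidate.

Take $b\in\mathcal S_y$, and let $j$ be least with $C_j\ge b$. The burst's update of size $b$ is answered no earlier than $f+C_1+\cdots+C_j$, and it must be answered by $g+\varepsilon+\sigma b$. Since $f-g>y-2\varepsilon$,
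$$y+C_1+\cdots+C_j<\sigma b+3\varepsilon .$$
This holds for every $b\in\mathcal S_y$, contrary to the choice of $\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

We use a form of the maximal-reach argument of [16], [17].

**Lemma 3.** Let $x_0=1,x_1,\ldots,x_n$ be positive, with $x_0+\cdots+x_j\le\sigma x_{j-1}$ for $1\le j\le n$. Then $x_j\le P_j(\sigma)$ for all $j\le n$.

**Proof:** Put $T_j=x_0+\cdots+x_j$ and $Q_j=P_0+\cdots+P_j$. Then $T_0=Q_0=1$ and $T_1\le\sigma=Q_1$. Suppose that $j<n$, that $Q_{j-1},Q_j>0$, and that $T_j/T_{j-1}\le Q_j/Q_{j-1}$. Then
$$\frac{T_{j+1}}{T_j}\le\sigma\Big(1-\frac{T_{j-1}}{T_j}\Big)\le\sigma\Big(1-\frac{Q_{j-1}}{Q_j}\Big)=\frac{Q_{j+1}}{Q_j},$$
and in particular $Q_{j+1}>0$. By induction, the inequality between ratios holds for all $j\le n$, so $T_j\le Q_j$. Hence, for $j\ge1$,
$$x_j=T_{j-1}\Big(\frac{T_j}{T_{j-1}}-1\Big)\le Q_{j-1}\Big(\frac{Q_j}{Q_{j-1}}-1\Big)=P_j .\qquad∎$$

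*Proof of (a).* By scaling, take $d=1$. Let $n$ be the least integer satisfying (5). If $n=1$, then $P_1\ge\kappa\ge1$. If $n\ge2$, then (4) and the positivity of $P_2,\ldots,P_n$ give $P_0<\cdots<P_{n-1}$, and minimality gives $P_{n-1}<\kappa\le P_n$.

In both cases, $(yP_1,\ldots,yP_n)$ is a ladder for each $y\in[1,\kappa]$. Indeed, $yP_n\ge\kappa$, and if $b\ge y$ and $j\ge1$ is least with $b\le yP_j$, then
$$y(P_0+\cdots+P_j)=\sigma yP_{j-1}\le\sigma b .$$
Theorem 2(a) now gives a dominant policy.

Conversely, a dominant policy on $[1,\kappa]$ is dominant on $\{\kappa^{i/m}:0\le i\le m\}$ for each $m\ge1$. Theorem 2(b) with $y=1$ gives rungs $C_1<\cdots<C_n=\kappa$ in this set, with $n\le B$. Put $C_0=1$ and $\sigma^{(m)}=\sigma\kappa^{1/m}$. Apply (3) to $b=1$ for $j=1$, and to $b=\kappa^{1/m}C_{j-1}$ for $j\ge2$. This yields
$$C_0+\cdots+C_j\le\sigma^{(m)}C_{j-1},\qquad1\le j\le n .$$
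In particular, $n\le\sigma\kappa^2$. Lemma 3 gives $P_j(\sigma^{(m)})\ge1$ for $j\le n$, and $P_n(\sigma^{(m)})\ge\kappa$. Letting $m\to\infty$ along a subsequence on which $n$ is constant proves (5).

*Proof of (b).* The sequence $(2y,4y,8y,\ldots)$ is a 4-ladder for $y$, because $y(1+2+\cdots+2^j)<4\cdot2^{j-1}y$. Theorem 2(a) gives sufficiency.

A dominant policy on $(0,\infty)$ requires (5) to be solvable for every $\kappa$. This is impossible if $B<\infty$. If $1\le\sigma<4$, write $\sigma=4\cos^2\theta$ with $0<\theta\le\pi/3$. The solution of (4) is
$$P_n=(2\cos\theta)^n\,\frac{\sin((n+2)\theta)}{\sin2\theta},$$
which is nonpositive for some $n\ge1$. Only finitely many indices can then satisfy the positivity condition in (5), so (5) again fails for large $\kappa$. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* We have $\sigma=q^2/(q-1)$, so $1+q+\cdots+q^j<\sigma q^{j-1}$ for $j\ge1$. Hence $L(y)=(qy,q^2y,\ldots)$ is a $\sigma$-ladder.

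Run Algorithm 1 with these ladders, but skip any update that Rule 3 would put in a cell $j>B$, leaving the state unchanged. Cells only move toward the front of the list, so at most $B$ are occupied. The run coincides with that of Algorithm 1 on the input with the skipped updates deleted. By Theorem 2(a), every update that is not skipped is answered in time.

Now let an update of size $b$ be skipped at time $t$. The current list was created at some time $a$ by an update of size $y$. Let $m$ be the number of cells removed from it since then. The skipping rule gives $b>q^{m+B}y$.

Since time $a$, the link has been continuously busy. It has carried only the transmission in progress at time $a$, which had less than $y$ left, and updates from the $m$ removed cells. Therefore
$$t-a\le y(1+q+\cdots+q^m)<\frac{q^{m+1}y}{q-1}<\sigma q^{-(B+1)}b .$$
The update that arrived at $a$ is answered by time $a+\sigma y\le t+\sigma b$. So (1) holds with $\eta=\sigma q^{-(B+1)}$, which proves the upper bound.

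*Lower bound.* Fix $\varepsilon\in(0,1)$ and put $\sigma'=\sigma(1+\varepsilon)+\varepsilon$. A *geometric burst* is an input with sizes $z_j=(1+\varepsilon)^j$, $0\le j\le N$, arriving in this order within $(0,\varepsilon]$. The next lemma holds for any $\sigma\ge1$ and any number of links.

**Lemma 4.** Suppose a schedule answers each update of a geometric burst within $\sigma$ times its size. Let $f_1<\cdots<f_n$ be the jump times of $U$, let $x_i$ be the size of the update with time stamp $U(f_i)$, and put $x_0=1$. Then $x_1<\cdots<x_n=z_N$, and
$$x_i\le f_i\le\sigma'x_{i-1},\qquad1\le i\le n. \tag{9}$$

**Proof:** Sizes increase with time stamps, and the last update must be delivered. Clearly $x_i\le f_i$. The first update gives $f_1\le\varepsilon+\sigma\le\sigma'$. For $i\ge2$, the update of size $(1+\varepsilon)x_{i-1}$ is answered at $f_i$. Hence $f_i\le\varepsilon+\sigma(1+\varepsilon)x_{i-1}\le\sigma'x_{i-1}$. ∎

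Consider such a schedule on one link with $B$ cells. Nothing is delivered by time $\varepsilon$, so $n\le B+1$. Also, $x_1+\cdots+x_i\le f_i\le\sigma'x_{i-1}$. Lemma 3, applied to $(x_1,\ldots,x_n)/x_1$, gives
$$z_N\le x_1P_{n-1}(\sigma')\le\sigma'P_B(\sigma'). \tag{10}$$
The last step uses $P_{j+1}(\sigma')\ge2P_j(\sigma')$, which follows from (4) by induction because $\sigma'>4$.

Choose the least $N$ that violates (10). Let $g=\varepsilon/(z_0+\cdots+z_N)$, and let update $j$ arrive at time $g(z_0+\cdots+z_j)$. If $\eta<g$, no earlier time stamp satisfies (1) for update $j$. A fresh policy would then have to answer every update in time, contradicting (10). Thus every attainable $\gamma$ satisfies
$$(\gamma-1)\sigma\ \ge\ g\ \ge\ \frac{\varepsilon^2}{(1+\varepsilon)z_N}\ \ge\ \frac{\varepsilon^2}{(1+\varepsilon)^2\sigma'P_B(\sigma')} .$$
Let $q'$ be the larger root of $x^2=\sigma'(x-1)$. By (4), $P_B(\sigma')=O\big((q')^B\big)$, so $\liminf_{B\to\infty}(\gamma_B(\sigma)-1)^{1/B}\ge1/q'$. Finally, $q'\to q$ as $\varepsilon\to0$. ∎

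## Appendix E: Proof of Theorem 5

*Sufficiency.* It is enough to take $\sigma=\sigma_k$. In this proof let $q=(k+1)^{1/k}$, so that
$$\sigma(1-q^{-k})=q. \tag{11}$$
The policy keeps reservations numbered $1,\ldots,m$, with due times $D_1,\ldots,D_m$. Initially $m=0$. A reservation stays on the list after it has been carried out. Put $D_j=0$ for $j\le0$ and $D_{m+1}=\infty$, and at time $t$ write $e_j=\max(D_j-t,0)$.

When an update of size $b$ arrives at time $t$, find the least $n\ge1$ with
$$e_{n-k}+b\le e_n. \tag{12}$$
Cancel reservations $n,\ldots,m$, aborting any that are in progress. Create a new reservation $n$, which transmits the new update on link $n\bmod k$ starting at time $t+e_{n-k}$. Its due time is the minimum of the old $D_n$ and $t+\sigma b$. Set $m=n$.

We claim that at all times
$$e_j\ge q\,e_{j-1}\qquad\text{for all } j\le m. \tag{13}$$
The passage of time preserves (13), since $q\ge1$. At an arrival with $n\ge2$, the minimality of $n$ and (13) give
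$$b>e_{n-1}-e_{n-1-k}\ge(1-q^{-k})e_{n-1}.$$
By (11), $\sigma b\ge qe_{n-1}$, and this also holds for $n=1$. The old $e_n$ is at least $qe_{n-1}$ as well. Hence the new $e_n$ satisfies (13).

Next we show that each reservation finishes by its due time. By (13), $e_{n-k}\le q^{-(k-1)}e_{n-1}\le q^{-k}\sigma b$. Together with (11), this gives $e_{n-k}+b\le\sigma b$. Inequality (12) supplies the other bound in the minimum.

The chosen link is free from time $t+e_{n-k}$ onward. Its remaining reservations have numbers $n-k,n-2k,\ldots$, and by (13) all of them are due by then. The schedule is therefore feasible.

Finally, (12) and (13) show that every cancelled reservation was due no earlier than the new one. So each reservation is either carried out or replaced by one for a newer update with no later due time. Only finitely many arrivals occur before any due time, so every update $i$ is answered by $a_i+\sigma b_i$.

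*Necessity.* This is the contract scheduling bound of [15], and we include a proof in the finite form needed here. Let $\sigma<\sigma_k$, and choose $\varepsilon\in(0,1)$ so that $\sigma'=\sigma(1+\varepsilon)+\varepsilon<\sigma_k$. Suppose a schedule answers a geometric burst in time. Use the notation of Lemma 4, and put $S_i=x_1+\cdots+x_i$.

Consider the updates of sizes $x_1,\ldots,x_i$. On each link, their total size is at most the delivery time of the last one carried by that link. Hence, for $k+2\le i\le n$, (9) gives
$$S_i\le f_i+\cdots+f_{i-k+1}\le\sigma'(S_{i-1}-S_{i-k-1}).$$
With $r=S_i/S_{i-1}$ and $w=S_{i-k-1}/S_{i-1}$, this says $r+\sigma'w\le\sigma'$. The arithmetic–geometric mean inequality, applied to $\sigma'w$ and $k$ copies of $r/k$, yields
$$r^kw\le(\sigma'/\sigma_k)^k<1 .$$

For $i\ge k+1$, define $\Phi_i=S_i^k/(S_{i-1}\cdots S_{i-k})$. Then $\Phi_i\ge1$, and $\Phi_i/\Phi_{i-1}=r^kw$ for $i\ge k+2$. By (9), $1\le x_i\le(\sigma')^i$, so if $n\ge k+1$ then $\Phi_{k+1}$ is bounded independently of $N$. Since $\Phi_i$ decreases geometrically and stays at least 1, the number $n$ is bounded independently of $N$. For large $N$, this contradicts $(1+\varepsilon)^N=x_n\le(\sigma')^n$. ∎

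## Appendix F: Proof of Theorem 6

For the Keep-Shorter policy, we verify (1) with $\sigma=2$ and $\eta=1$. A switch replaces the update in transmission by a newer one that finishes no later. Hence an update $i$ that is transmitted on arrival is answered by time $a_i+b_i$.

Otherwise, the current transmission is due to end at a time $f$ with $a_i<f<a_i+b_i$. Let $j$ be the update in the buffer just after the decision on $i$, so that $b_j\le b_i$. The buffer is emptied whenever a transmission starts. Thus $j$ arrived during the current transmission and was not switched to, which gives $f-a_j<b_j$. Consequently,
$$a_j>f-b_j>a_i-b_i .$$

If a switch occurs before $f$, an update newer than $i$ is delivered by time $f$. If not, then at time $f$ the buffer holds an update with time stamp at least $a_j$ and size at most $b_j$. That update, or a newer one, is delivered by time $f+b_j<a_i+2b_i$. In both cases $U(a_i+2b_i)\ge a_i-b_i$.

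By Lemma 1 the policy is $(2,\frac32)$-fresh, and Lemma 2 gives $\rho=3$. The bufferless policy is $(2,2)$-fresh by Corollary 1(c), and Lemma 2 gives $\rho=4$. ∎
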